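\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{How Many Files Can Edge Caches Keep Fresh?\\ Exact Limits of Content Placement under Random Muting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under random caching in a Poisson cellular network, the mean age of information of a file is infinite below a critical caching probability. Only a limited library can therefore be kept fresh. This paper determines the limit over all placements of whole files, including those that use the node locations and a radio map. The setting is the interference-limited downlink with Rayleigh fading, independent random muting, saturated interferers and independent map errors. We prove that a given moment of the peak age across users can be made finite if and only if one explicit integral is positive. A single stationary placement attains the optimal tail exponent for every decoding threshold, active probability and error distribution. With an exact map, the critical caching probability disappears: every finite library has the same exponent as with unlimited caches. If that exponent exceeds the required moment, a log-normal map error of small spread $\sigma$ limits the library to $\Theta(\sigma^{-2})$ times the cache size, with an explicit constant. When only the path loss is predicted, we also find the exact limit over all stationary, user-independent choices of deployment, placement and individual active probabilities, subject to a lower bound on the mean activity.
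\end{abstract}

\begin{IEEEkeywords}
Age of information, Caching policy, Discrepancy, Phase transition, Stochastic geometry.
\end{IEEEkeywords}

\section{Introduction}
Cached content such as dynamic map data is useful only while it is fresh, and freshness is commonly measured by the age of information (AoI) \cite{kaul}. In a large static network, a user with a weak server and strong interferers stays in that position for a long time. A small fraction of such users can make the network-wide mean delay infinite. This phase transition was found by Baccelli and B{\l}aszczyszyn \cite{bb} for ad hoc networks, and it also occurs in the cellular downlink \cite{meta}.

Caching aggravates the problem, because the strongest base stations (BSs) may lack the requested file and then only interfere. Yang, Zhong, Zheng and Jin \cite{source} asked which content placement provides real-time guarantees while preserving file diversity. They studied the peak AoI (PAoI) under random caching, in which the caches are filled independently \cite{bg}, and observed that every caching probability must exceed a critical value. The critical value $q_{\rm R}$ for the mean local delay is derived in \cite{yang20}. With caches of size $C$, random caching thus supports fewer than $C/q_{\rm R}$ files.

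However, these results do not say whether the limit belongs to the network or only to random caching. Dependent placements are known to improve the hit probability, through exclusion rules \cite{malak18,malak20} or cooperation between neighbors \cite{ags}. Regular placements are order-optimal in multihop grids \cite{gpt}. Access probabilities adapted to the local geometry have been designed for fairness \cite{bs} and for AoI \cite{hhyang}. To our knowledge, no earlier work determines the phase transition of the age or delay for the best dependent placement, or gives a converse valid for all placements.

In this paper, we settle this question for the transmission model of \cite{source}, extended to shadowing that the planner can partly predict. For a library of $F$ files, put $q=C/F$. Two explicit functions $u\le v$, defined in \eqref{uv}, describe the contribution of a BS with and without the requested file. The $k$th moment of the PAoI can be made finite exactly under the following conditions.
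\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Class of policies & Condition & Where proved\\
\hline
Random caching & $\int_0^\infty\big(1-qu-(1-q)v\big)>0$ & \cite{yang20} for $k=1$; \eqref{qR}\\
All placements & $\int_0^\infty\big(1-u^qv^{1-q}\big)>0$ & Theorems 1 and 2\\
All stationary designs (no map; see Problem 2) & $\int_0^\infty-\log\big(u^qv^{1-q}\big)>0$ & Theorem 3\\
\hline
\end{tabular}
\end{center}
Coordinating the caches therefore replaces an arithmetic mean by a geometric mean. The resulting limit depends on the shadowing only through the part that the planner cannot predict. In particular, in the shadowing-free model of \cite{source}, the library size has no effect on the optimal tail exponent. The main technical step is the construction of one stationary placement that spreads every file evenly along the ranked list of BSs of each user, except with superexponentially small probability.

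\section{System Model}
The BSs and the users form independent homogeneous Poisson point processes (PPPs) $\Phi$ and $\Phi_u$ in the plane, with densities $\lambda$ and $\lambda_u$. The typical user is added at the origin. The average gain from BS $x$ to user $y$ is
\[
M_x(y-x)\,S_{xy}\,|x-y|^{-\alpha},\qquad \alpha>2,\quad \delta=2/\alpha .
\]
The \emph{radio maps} $M_x(\cdot)$ are i.i.d.\ positive measurable random fields, independent of the node locations. Their spatial correlation is arbitrary. We assume that the law of $M=M_x(z)$ does not depend on $z$ and that $\E M^\delta<\infty$. The \emph{map errors} $S_{xy}$ are i.i.d., positive and independent of everything else, with $\E S^\delta<\infty$. All these quantities are constant in time. The model of \cite{source} is the case $M\equiv S\equiv1$.

Time is slotted. In each slot, every BS is active with probability $\beta\in(0,1)$ and every link has Rayleigh fading, all independently. Active BSs transmit with a common power. As in \cite{source}, noise and sharing of a BS between users are neglected, and an active BS always interferes. A slot is successful if the serving BS is active and the signal-to-interference ratio exceeds $\theta>0$.

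For the typical user, define
\[
\tau_x=\frac{\pi\lambda\,\E[M^\delta]\,|x|^2}{M_x(-x)^\delta},\qquad Z_x=\frac{S_{x0}^\delta}{\E S^\delta},\qquad T_x=\frac{\tau_x}{Z_x}.
\]
The predicted and true gains are proportional to $\tau_x^{-1/\delta}$ and $T_x^{-1/\delta}$. By the mapping theorem, $\{\tau_x\}$ is a PPP of unit rate on $(0,\infty)$; see, e.g., \cite{bkk}. Its marks $Z_x$ are i.i.d.\ with mean one. Its probability generating functional (PGFL) gives $\E\prod_x\psi(\tau_x/s)=\exp(s\int(\psi-1))$ whenever $\psi\ge0$ and $\psi-1$ is integrable. Integrals without limits are over $(0,\infty)$. The letter $K$ denotes constants that do not depend on $s$ and may change from line to line.

\subsection{Content Placement}
There are $F$ files of equal size, and each BS stores at most $C$ whole files, where $1\le C\le F$. A user requests File $f$ with probability $p_f>0$, independently of everything else.

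The planner's information $\mathcal G$ consists of all BS locations, all user locations, all radio maps and private randomness. A \emph{placement} is any $\mathcal G$-measurable family of indicators $b_{x,f}$ with $\sum_fb_{x,f}\le C$. It is \emph{stationary} if the rule producing it commutes with translations in distribution. Such a rule cannot single out the typical user.

A BS with $b_{x,f}=1$ is a \emph{holder} of File $f$. The user is served by the holder $x_0$ with the largest true average gain, and we write $T_f^*=T_{x_0}$. Averaging over the fading and the muting gives the conditional success probability
\begin{equation}\label{mu}
\mu_f=\beta\prod_{x\ne x_0}\big(1-\beta w(T_x/T_f^*)\big),\qquad w(t)=\frac{\theta}{\theta+t^{1/\delta}} .
\end{equation}
If there is no holder, we set $T_f^*=\infty$ and $\mu_f=0$.

\subsection{Performance Metric}
A new version of the requested file reaches the serving BS with probability $\zeta\in(0,1)$ at the start of each slot. Let $\Delta_f$ be the time-average PAoI, that is, the upper limit of the average of the first $n$ peaks of the age. It is infinite if there are only finitely many deliveries.

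Each peak is at least the time between two deliveries, and deliveries occur only in successful slots. Hence, under every queueing discipline,
\begin{equation}\label{agelow}
\Delta_f\ge1/\mu_f .
\end{equation}
For achievability, we always let the BS send the newest version. The times between deliveries are then i.i.d.\ with mean at most $1/\zeta+1/\mu_f$. Every delivered version arrived after the previous delivery, so each peak is at most the sum of two such times. Therefore
\begin{equation}\label{ageup}
\Delta_f\le2/\zeta+2/\mu_f .
\end{equation}

Let $\Delta$ be the PAoI of the typical user for the file it requests. We say that the network gives a \emph{guarantee of order} $k>0$ if
\[
\E\Delta^k=\sum_fp_f\,\E\Delta_f^k<\infty .
\]
Order one means a finite mean PAoI. The supremum of the orders is the \emph{tail exponent}
\begin{equation}\label{exponent}
\liminf_{t\to\infty}\frac{-\log\P(\Delta>t)}{\log t},
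\end{equation}
which governs the fraction of users who miss a large age target $t$.

\section{AoI Analysis}
In this section, we bound the moments of the PAoI for a fixed placement and deduce a converse for all placements. Define
\begin{equation}\label{uv}
\varphi(t)=\big(1-\beta w(t)\big)^{-k},\qquad v(\tau)=\E\,\varphi(\tau/Z),\qquad u(\tau)=\E\big[\varphi(\tau/Z);\,Z<\tau\big],
\end{equation}
and put $h=\log(v/u)\in[0,\infty]$, with the convention $0\cdot\infty=0$. The function $\varphi$ is bounded, decreasing and larger than one. Since $\E Z=1$ and $\delta<1$,
\begin{equation}\label{ints}
\int(v-1)=\int(\varphi-1)<\infty,\qquad \int(v-u)=\int_0^1\varphi<\infty .
\end{equation}
For $0<q\le1$, let
\begin{equation}\label{Psi}
\Psi_k(q)=\int_0^\infty\big(1-u(\tau)^qv(\tau)^{1-q}\big)\dd\tau=\int\big(1-ve^{-qh}\big).
\end{equation}
The integrand is at most $(v-1)+(v-u)$ in absolute value. Hence $\Psi_k(q)$ is finite and continuous in $(k,q)$. It is nondecreasing in $q$. As $k$ grows, it decreases strictly from a positive value at $k=0$ to $-\infty$, by monotone convergence. We denote its unique zero in $k$ by $\gamma(q)$.

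\begin{Lemma}
For any placement and any $s>0$, let
\[
X_{f,k}(s)=\prod_xv(\tau_x/s)\,e^{-b_{x,f}h(\tau_x/s)} .
\]
Then, for every $k'>k$ and $\rho=(k'/k)^\delta$,
\begin{align}
\E\big[\mu_f^{-k};\,T_f^*>s\mid\mathcal G\big]&\ge(1+\theta)^{-k}X_{f,k}(s),\label{low}\\
\E\big[\mu_f^{-k};\,s<T_f^*\le\rho s\mid\mathcal G\big]&\le\beta^{-k}X_{f,k'}(s).\label{up}
\end{align}
Moreover, $\E[\mu_f^{-k};\,T_f^*\le s]<\infty$.
\end{Lemma}

\emph{Proof:} The event $T_f^*>s$ says that every holder has $Z_x<\tau_x/s$. Given $\mathcal G$, the $Z_x$ are independent, so
\begin{equation}\label{product}
\E\Big[\prod_x\varphi(T_x/s);\,T_f^*>s\,\Big|\,\mathcal G\Big]=X_{f,k}(s).
\end{equation}
The passage to the infinite product is justified by dominated convergence: the product $\prod_x\varphi(T_x/s)$ has mean $\exp(s\int(v-1))<\infty$.

If $s<T_f^*<\infty$, then $\varphi(T_x/T_f^*)\ge\varphi(T_x/s)$ for all $x$. The factor of the server satisfies $\varphi(T_f^*/s)\le(1-w(1))^{-k}=(1+\theta)^k$. Thus \eqref{mu} and \eqref{product} give \eqref{low}, which is trivial if there is no holder.

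Next, put $y=\theta t^{-1/\delta}$. Then $\log\varphi(t)=k\log(1+y)-k\log(1+(1-\beta)y)$ is concave in $y$ and vanishes at $y=0$. It follows that $\varphi(t/\rho)\le\varphi(t)^{k'/k}$. On the event $T_f^*\le\rho s$, we therefore have
\[
\mu_f^{-k}\le\beta^{-k}\prod_x\varphi\big(T_x/(\rho s)\big)\le\beta^{-k}\prod_x\varphi(T_x/s)^{k'/k}.
\]
Applying \eqref{product} with $k'$ in place of $k$ proves \eqref{up}. The last assertion follows because these products have finite mean. \done

Under random caching with caching probability $q_f>0$, the PGFL gives $\E X_{f,k}(s)=\exp(-s\int(1-q_fu-(1-q_f)v))$. By Lemma 1 and \eqref{ints}, $\E\mu_f^{-k}$ is then finite exactly when
\begin{equation}\label{qR}
q_f>q_{\rm R}=\frac{\int_0^\infty(\varphi-1)}{\int_0^1\varphi}.
\end{equation}
For $k=1$, this is the critical caching probability of \cite{yang20}. It does not depend on the quality of the map. For a general placement, we average over the files instead.

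\begin{Theorem}
Every placement, stationary or not, satisfies
\begin{equation}\label{converse}
\frac1F\sum_{f=1}^F\E\big[\mu_f^{-k};\,T_f^*>s\big]\ge(1+\theta)^{-k}e^{-s\Psi_k(C/F)}\qquad\text{for all }s>0 .
\end{equation}
Consequently, if $\Psi_k(C/F)\le0$, no placement and no queueing discipline gives a guarantee of order $k$.
\end{Theorem}

\emph{Proof:} Put $q=C/F$. The inequality of arithmetic and geometric means and the cache constraint give
\[
\frac1F\sum_fX_{f,k}(s)\ge\prod_xv(\tau_x/s)\,e^{-qh(\tau_x/s)} .
\]
The right side no longer depends on the placement, and its mean is $e^{-s\Psi_k(q)}$. Together with \eqref{low}, this proves \eqref{converse}.

If $\E\Delta^k<\infty$, then \eqref{agelow} shows that every $\mu_f^{-k}$ is integrable and every $T_f^*$ is a.s.\ finite. The left side of \eqref{converse} then tends to zero as $s\to\infty$, which forces $\Psi_k(q)>0$. \done

Theorem 1 also explains why we send the newest version. Since $\Psi_k<0$ for large $k$, some $\mu_f$ is smaller than $\zeta$ with positive probability. The first-come-first-served queue of \cite{source} is unstable on this event, so its exact network-wide mean PAoI is infinite for every placement. A positive fraction of unstable queues is a known feature of static Poisson networks \cite{zhong}.

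\section{AoI Optimization}
In this section, we show that the converse is attained. We then examine the resulting critical caching probability, and finally optimize the deployment and the muting as well.

\emph{Problem 1 (Optimization of the placement):} Maximize the tail exponent \eqref{exponent} over all stationary placements.

\begin{Theorem}
Let $q_1,\dots,q_F\in(0,1]$ be rational with $\sum_fq_f=C$. There is a stationary placement with these caching probabilities, which does not depend on $\theta$, $\beta$, $k$ or the law of $S$, such that
\[
\Psi_k(q_f)>0\quad\Longrightarrow\quad\E\Delta_f^k<\infty .
\]
In particular, a guarantee of order $k$ is possible if and only if $\Psi_k(C/F)>0$. The optimal value of Problem 1 is $\gamma(C/F)$, and the choice $q_f=C/F$ attains it.
\end{Theorem}

Since Theorem 1 covers placements tailored to the typical user, the need to serve all users with the same caches costs nothing in the exponent.

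\subsection{A Balanced Placement}
Define the discrepancy seen by the typical user as
\[
D(s)=\max_f\,\sup_{r\le s}\Big|\sum_{x:\,\tau_x\le r}(b_{x,f}-q_f)\Big| .
\]
Random caching already gives $D(s)=o(s)$ with high probability. This is not enough, because the moments of the age are decided by events of probability $e^{-\Theta(s)}$. We need the following stronger property.

\begin{Lemma}
For $q_1,\dots,q_F$ as in Theorem 2, there is a stationary placement with these caching probabilities such that
\begin{equation}\label{balanced}
\log\E\,e^{aD(s)}=o(s)\quad\text{as }s\to\infty,\text{ for every }a>0 .
\end{equation}
It uses only the node locations, the predicted gains and private randomness. If $M\equiv1$, the user locations are not needed.
\end{Lemma}

\emph{Proof:} We apply the standard random-coloring argument of discrepancy theory \cite{matousek} on a sequence of scales. At each scale we only shift labels cyclically, which preserves the balance obtained at smaller scales.

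\emph{Step 1: Labels.} Write $q_f=n_f/m$ with integers $n_f\le m$. Form a list of length $mC$ in which File $f$ occupies $n_f$ consecutive positions. For $i\in\mathbb Z_m$, let $B_i$ consist of the files at positions congruent to $i$ modulo $m$, as in \cite{bg}. Each $B_i$ has $C$ distinct files, and File $f$ belongs to exactly $n_f$ of these sets. Each BS will receive a label $i\in\mathbb Z_m$ and store $B_i$.

Let $L_j=2^{4^j}$ for $j\ge0$. Take nested square grids with sides $L_j$. The grid of level $0$ is uniformly shifted, and each further grid is chosen uniformly among those compatible with the previous one. This system is stationary. Almost surely, any two BSs lie in a common square at all high levels. Initially, all labels are zero.

\emph{Step 2: Stage $j\ge1$.} Consider a level-$j$ square $Q$ with center $c_Q$ and side $L=L_j$. Its \emph{cells} are its level-$(j-1)$ squares, of side $\ell=L^{1/4}$. A cell is \emph{crowded} if it contains more than $\ell^3$ BSs. The uncrowded cells of $Q$ contain at most $L^3$ BSs in total.

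For each user $y$ in the plane, order these BSs by decreasing predicted gain at $y$, breaking ties lexicographically. Call the nonempty initial segments the \emph{test sets} of $y$. Put
\[
\omega_y=(1+|y-c_Q|)^{-3},\qquad W_Q=\sum_y\omega_y,\qquad \Lambda_{Q,y}=\log\frac{4mL^3W_Q}{\omega_y},
\]
and note that $W_Q<\infty$ a.s. We add one element of $\mathbb Z_m$ to all the labels in each cell, choosing these shifts so that
\begin{equation}\label{test}
\Big|\#\{x\in A:\ x\text{ has label }i\}-\frac{|A|}m\Big|\le\sqrt{\ell^3|A|\,\Lambda_{Q,y}}
\end{equation}
for every user $y$, every test set $A$ of $y$ and every $i\in\mathbb Z_m$.

To see that this is possible, choose the shifts independently and uniformly. A cell containing $n\le\ell^3$ points of $A$ contributes to the count a variable in $[0,n]$ with mean $n/m$. The sum of $n^2$ over the cells is at most $\ell^3|A|$. By Hoeffding's inequality \cite{hoeffding}, one constraint fails with probability at most $2e^{-\Lambda_{Q,y}}$. The total failure probability is at most $\sum_y2mL^3e^{-\Lambda_{Q,y}}=1/2$. We take the lexicographically first vector of shifts that satisfies all the constraints.

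\emph{Step 3: The limit.} Every later stage adds a common constant to all the labels in $Q$, which preserves \eqref{test}. The difference between the labels of any two BSs is therefore eventually constant. Exactly $m$ labelings have these limiting differences, and we choose one of them uniformly. It satisfies \eqref{test} in all squares of all levels $j\ge1$. The rule is stationary and each label is uniform, so File $f$ has caching probability $q_f$.

\emph{Step 4: Decomposition of $D(s)$.} For large $s$, choose $j$ with $\ell=L_{j-1}\le s^{1/4}<L=L_j$. Then $\ell>s^{1/16}$ and $L\le s$. Let $\mathcal Q$ be the set of level-$j$ squares that meet the disk of radius $R=s^{17/32}$ about the origin. They lie within distance $3s$ of the origin, and
\begin{equation}\label{count}
\ell^3|\mathcal Q|\le8\ell^3\big(1+R^2/L^2\big)\le8\big(s^{3/4}+s^{17/16}L^{-5/4}\big)\le16s^{3/4}.
\end{equation}
Let $N(s)$ be the number of BSs with $\tau_x\le s$, and let $N_{\rm far}$ count those among them with $|x|>R$. Let $N_{\rm cr}$ be the number of BSs in crowded cells of the squares in $\mathcal Q$.

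Fix $r\le s$. Apart from at most $N_{\rm far}+N_{\rm cr}$ points, the set $\{x:\tau_x\le r\}$ is a disjoint union of test sets of the typical user, at most one for each $Q\in\mathcal Q$. The right side of \eqref{test} is at most $s^{-1/8}|A|+s^{1/8}\ell^3\Lambda_{Q,0}$. Summing over the labels that contain a given file yields
\begin{equation}\label{four}
D(s)\le N_{\rm far}+N_{\rm cr}+ms^{-1/8}N(s)+ms^{1/8}\ell^3\sum_{Q\in\mathcal Q}\Lambda_{Q,0}.
\end{equation}

\emph{Step 5: Exponential moments.} By H\"older's inequality, it suffices to prove \eqref{balanced} for each of the four terms in \eqref{four}. We condition on the grids, and all bounds will be uniform in them.

The first term is Poisson with mean $s\,\E(M^\delta/\E M^\delta-\pi\lambda s^{1/16})_+=o(s)$, which suffices.

For the second term, the $O(s^2)$ cells have independent Poisson counts $n$ with mean $\lambda\ell^2$. Each satisfies
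\[
\log\E\,e^{an\1\{n>\ell^3\}}\le e^{-a\ell^3}\,\E e^{2an}\le\exp\big(-a\ell^3+\lambda\ell^2e^{2a}\big).
\]
Since $\ell>s^{1/16}$, the sum of these bounds tends to zero.

The third term contributes $s(\exp(ams^{-1/8})-1)=O(s^{7/8})$.

For the fourth term, we have $\Lambda_{Q,0}\le K\log s+\log(1+W_Q)$. The weights $\omega_y$ are bounded by one and integrable over the plane, so the PGFL of the users gives $\E e^{W_Q}\le K$, even with the typical user included. Put $p=ams^{1/8}\ell^3|\mathcal Q|$, which is $O(s^{7/8})$ by \eqref{count}. By H\"older's inequality and $z^p\le p^pe^z$, the exponential moment is at most
\[
s^{Kp}\max_{Q\in\mathcal Q}\E(1+W_Q)^p\le Ks^{Kp}p^p=\exp\big(O(s^{7/8}\log s)\big).
\]
This proves \eqref{balanced}.

If $M\equiv1$, use instead as test sets all the subsets cut out by disks from the BSs in the uncrowded cells of $Q$. Disks have VC dimension three, so there are at most $(L^3+1)^3\le L^{12}$ such sets \cite{matousek}. The same proof applies with $\Lambda_{Q,y}$ replaced by $\log(4mL^{12})$. \done

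\subsection{Optimality of the Balanced Placement}
\emph{Proof of Theorem 2:} Use the placement of Lemma 2. Fix $f$, write $q=q_f$, and suppose that $\Psi_k(q)>0$. Choose $k'>k$ with $\Psi_{k'}(q)>0$. In this proof, $v$ and $h$ refer to the order $k'$.

The function $v$ is continuous, and $u$ is continuous except at the atoms of $Z$. Hence $h$ is continuous, as a map into $[0,\infty]$, outside a countable set. On each dyadic interval $(i2^{-n},(i+1)2^{-n}]$ in $(0,n]$, let $g_n$ equal the infimum of $\min(h,n)$ over that interval. Put $g_n=0$ elsewhere. Then $0\le g_n\le h$ and $g_n\uparrow h$ almost everywhere.

By monotone convergence, some $g=g_n$ satisfies $\int(ve^{-qg}-1)<0$. By dominated convergence, there are $p>1$ and $c>0$ with
\[
\int\big((ve^{-qg})^p-1\big)=-pc .
\]
The function $g$ is a finite linear combination of indicators of intervals $(0,r]$ with $r\le n$. Thus $|\sum_x(b_{x,f}-q)g(\tau_x/s)|\le KD(ns)$, and
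\[
X_{f,k'}(s)\le e^{KD(ns)}\prod_xv(\tau_x/s)\,e^{-qg(\tau_x/s)} .
\]
H\"older's inequality, the PGFL and Lemma 2 give
\begin{equation}\label{decay}
\E X_{f,k'}(s)\le e^{-cs+o(s)} .
\end{equation}

A holder exists almost surely. Indeed, its absence implies $D(s)\ge qN(s)$ for all $s$, whereas $D(s)/s\to0$ and $N(s)/s\to1$ in probability. We now sum \eqref{up} over $s=\rho^j$ for large $j$, using \eqref{decay}, and treat the remaining values of $T_f^*$ by the last assertion of Lemma 1. This gives $\E\mu_f^{-k}<\infty$, and \eqref{ageup} gives $\E\Delta_f^k<\infty$. The remaining statements follow from Theorem 1. \done

\subsection{The Critical Caching Probability}
Fix $k$, and put
\[
q^*=\inf\{q\in(0,1]:\Psi_k(q)>0\},\qquad G=\int_1^\infty(\varphi-1).
\]
When $0<q^*<1$, the libraries that admit a guarantee of order $k$ are exactly those with $F<C/q^*$. For $k=1$,
\[
G=\frac{\delta\beta\theta}{1-\delta}\,{}_2F_1\big(1,1-\delta;2-\delta;-(1-\beta)\theta\big).
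\]

\begin{Corollary}
If the map is exact, i.e., $S$ is constant, a guarantee of order $k$ is possible if and only if $G<1$. This condition is the same for all $1\le C\le F$.
\end{Corollary}

\emph{Proof:} Here $v=\varphi$ and $u=\varphi\1_{(1,\infty)}$, so $\Psi_k(q)=1-G$ for every $q>0$. \done

\begin{Corollary}
Suppose that $G<1$ and that $\log S$ is Gaussian with standard deviation $\sigma>0$. As $\sigma\to0$, we have $q^*\sim a^*\delta^2\sigma^2$, where $a^*$ is the unique positive root of
\begin{equation}\label{astar}
\int_0^1\varphi(\tau)\,e^{-a(\log\tau)^2/2}\dd\tau=1-G .
\end{equation}
\end{Corollary}

\emph{Proof:} Put $\nu=\delta\sigma$ and $q=a\nu^2$, with $a>0$ fixed. The variable $\log Z$ is Gaussian with mean $-\nu^2/2$ and variance $\nu^2$. As $\nu\to0$, we have $v\to\varphi$ everywhere and $u\to\varphi$ on $(1,\infty)$. For $\tau<1$, the bounds $\P(Z<\tau)\le u(\tau)\le\varphi(0)\P(Z<\tau)$ give $\nu^2h(\tau)\to(\log\tau)^2/2$.

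For $\nu\le1$, the moment $\E Z^{1/\delta}$ is bounded, so $(v-1)+(v-u)\le K\min(1,\tau^{-1/\delta})$ uniformly in $\nu$. By dominated convergence, $\Psi_k(a\nu^2)$ tends to $1-G$ minus the left side of \eqref{astar}. That left side decreases strictly in $a$, from a value above one to zero. Monotonicity of $\Psi_k$ in $q$ completes the proof. \done

Random caching can also support a large library if $\beta$ is made small, at the price of a PAoI of at least $1/\beta$. The gain from coordination persists in this regime.

\begin{Corollary}
Suppose that $H=-\int_0^\infty\log\P(Z<\tau)\dd\tau$ is finite. Then $H>1$ and, as $\beta\to0$,
\[
q_{\rm R}\sim k\beta\theta^\delta\frac{\pi\delta}{\sin\pi\delta},\qquad q^*\sim\frac{q_{\rm R}}H .
\]
\end{Corollary}

\emph{Proof:} We have $H>\int\P(Z\ge\tau)\dd\tau=1$. Also $\beta^{-1}\int(\varphi-1)\to k\int w=k\theta^\delta\pi\delta/\sin\pi\delta$, which gives the first relation. Since $(v-u)/u\le\varphi(0)\P(Z\ge\tau)/\P(Z<\tau)$, Bernoulli's inequality gives
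\begin{equation}\label{hbound}
h(\tau)\le-\varphi(0)\log\P(Z<\tau).
\end{equation}
As $\beta\to0$, we have $v\to1$ and $h\to-\log\P(Z<\tau)$. Dominated convergence yields
\[
\frac{\Psi_k(a\beta)}\beta=\int\frac{v(1-e^{-a\beta h})}\beta-\int\frac{v-1}\beta\longrightarrow aH-k\int w .
\]
The second relation follows by monotonicity in $q$. \done

\subsection{Joint Design of Deployment, Placement and Muting}
One may hope to escape these limits by moving the BSs or by giving each its own active probability. We now allow both, in the case $M\equiv1$.

A \emph{design} is any stationary point process of density $\lambda$ whose points are marked with a cache content and an active probability $\beta_x\in[0,1]$. Locations and marks may depend on each other arbitrarily, but they are independent of the users and of the $S_{xy}$. Given the design, the BSs are muted independently of each other and over time. The \emph{activity} of a design is the mean of $\beta_x$ at a typical BS.

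\emph{Problem 2 (Optimization of the design):} Find the largest library for which some design with activity at least $\beta$ gives a guarantee of order $k$.

\begin{Theorem}
Let $M\equiv1$. A design with activity at least $\beta$ and a guarantee of order $k$ exists if and only if
\begin{equation}\label{ultimate}
\frac FC<\frac{\int_0^\infty\log\big(v(\tau)/u(\tau)\big)\dd\tau}{\int_0^\infty\log v(\tau)\dd\tau},
\end{equation}
where the numerator may be infinite. When \eqref{ultimate} holds, it suffices to use a PPP, uniform random caching and two values of $\beta_x$.
\end{Theorem}

\emph{Proof:} Put $q=C/F$ and $J=q\int h-\int\log v$, so that \eqref{ultimate} means $J>0$.

\emph{Necessity.} We may assume that $J<\infty$, so $u>0$ everywhere. Let $\chi=kw/(1-\beta w)$. The function $b\mapsto-k\log(1-bw)$ is convex, so
\[
\big(1-\beta_xw(t)\big)^{-k}\ge\varphi_x(t):=\varphi(t)\,e^{(\beta_x-\beta)\chi(t)} .
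\]
Complete each cache to exactly $C$ files in any way, and let $b'_{x,f}\ge b_{x,f}$ be the new indicators. The argument for \eqref{low} gives, for the original design,
\[
(1+\theta)^k\mu_f^{-k}\1\{T_f^*>s\}\ge\prod_x\varphi_x(T_x/s)\,\1\{b'_{x,f}=0\text{ or }T_x>s\}.
\]
We have $|\varphi_x-1|\le Kw$, and $\E\sum_xw(T_x/s)<\infty$ by Campbell's formula. Thus, given the design, $\prod_x(1+Kw(T_x/s))$ is an integrable majorant, and the expectation of the right side factorizes.

Jensen's inequality gives, for fixed $\beta_x$,
\[
\E\varphi_x(\tau/Z)\ge v(\tau)e^{(\beta_x-\beta)a_0(\tau)},\qquad \E[\varphi_x(\tau/Z);Z<\tau]\ge u(\tau)e^{(\beta_x-\beta)a_1(\tau)},
\]
where $a_0(\tau)=\E[(\chi\varphi)(\tau/Z)]/v(\tau)$ and $a_1(\tau)=\E[(\chi\varphi)(\tau/Z);Z<\tau]/u(\tau)$. Both functions are nonnegative and bounded, and both are at most $K\,\E w(\tau/Z)$ for large $\tau$. Hence $a=qa_1+(1-q)a_0$ is integrable. Taking the geometric mean over the files, we obtain
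\[
\frac{(1+\theta)^k}F\sum_f\E\big[\mu_f^{-k};T_f^*>s\big]\ge\E\exp\sum_x\Big[(\log v-qh)(\tau_x/s)+(\beta_x-\beta)\,a(\tau_x/s)\Big].
\]
By Campbell's formula for stationary marked processes and the activity constraint, the sum in the exponent has mean at least $-sJ$. By Jensen's inequality, the right side is at least $e^{-sJ}$. As in Theorem 1, a guarantee of order $k$ forces $J>0$.

\emph{Sufficiency.} Let the BSs form a PPP, each storing an independent uniform set of $C$ files. We lower the activity only near the rare locations at which the numbers of nearby BSs or holders are unusual.

By Fatou's lemma for $\int h$ and dominated convergence for $\int\log v$, the quantity $J$ is lower semicontinuous in $(k,\beta)$. Choose $k'>k$ and $\beta'\in(\beta,1)$ at which it is still positive. From now on, $v$ and $h$ refer to $(k',\beta')$, and $\rho=(k'/k)^\delta$.

As in the proof of Theorem 2, take a step function $0\le g\le h$ of bounded support with $q\int g-\int\log v=4c>0$. Take $n$ beyond its support with $\int_n^\infty(v-1)\le c$. Take also a step function $\bar g\ge\log v$ on $(0,n]$ with $\int_0^n\bar g\le\int\log v+c$.

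Call a location $y$ \emph{$s$-good} if, for all $r\le ns$ and all $f$, the disk of area $r/\lambda$ centered at $y$ contains $r$ BSs and $qr$ holders of $f$, each up to an error of at most $\varepsilon s$. Otherwise, call it \emph{$s$-bad}. The sum
\[
\sum_{\tau_x\le ns}(\bar g-b_{x,f}g)(\tau_x/s)
\]
is a fixed linear combination of such counts around the origin, and its mean is at most $-3cs$. Fix $\varepsilon$ so small that the sum is at most $-2cs$ whenever the origin is $s$-good. The product of $v(\tau_x/s)$ over $\tau_x>ns$ has mean at most $e^{cs}$. Therefore
\begin{equation}\label{good}
\E\big[X_{f,k'}(s);\ \text{the origin is $s$-good}\big]\le e^{-cs}.
\end{equation}

There is $c_1>0$ such that, for large $s$,
\begin{equation}\label{bad}
\P\big(\text{a given square of side $\sqrt s$ contains an $s$-bad location}\big)\le e^{-c_1s}.
\end{equation}
To see this, use a grid of mesh $\eta\sqrt s$. The disks concerned meet a bounded number of grid squares. Each disk lies between two unions of grid squares whose areas differ by $O(\eta s)$. For a small fixed $\eta$, all locations are therefore good if every count in these grid squares is within a factor $1\pm\eta$ of its mean. The Chernoff bound gives \eqref{bad}.

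For $n_1>0$ and $0<\beta_0<\beta'$, put $\tilde\beta(\tau)=\beta_0$ for $\tau\le n_1$ and $\tilde\beta(\tau)=\beta'$ otherwise. Define
\[
Y(s)=\prod_x\Big(1-\tilde\beta(\tau_x/s)\,w\big(T_x/(\rho s)\big)\Big)^{-k}.
\]
The PGFL gives $\E Y(s)^2=e^{sI}$, where
\[
I=\int_0^\infty\Big(\E\big[1-\tilde\beta(\tau)w(\tau/(\rho Z))\big]^{-2k}-1\Big)\dd\tau .
\]
Choose first $n_1$ large and then $\beta_0$ small, so that $I\le c_1/2$.

We can now define the muting rule. Set $\beta_x=\beta_0$ if, for some $j\ge j_0$, there is a $\rho^j$-bad location $y$ with $\pi\lambda|x-y|^2\le n_1\rho^j$. Set $\beta_x=\beta'$ otherwise. This rule is stationary. By \eqref{bad} and the Cauchy--Schwarz inequality, the mean number of BSs in a unit square with $\beta_x=\beta_0$ is at most $K(\sum_{j\ge j_0}e^{-c_1\rho^j})^{1/2}$. Hence the activity is at least $\beta$ if $j_0$ is large.

Finally, let $s=\rho^j$ with $j\ge j_0$. Since $\beta_0\le\beta_x\le\beta'$, inequality \eqref{up} holds with $\beta_0^{-k}$ in place of $\beta^{-k}$. We combine it with \eqref{good} when the origin is $s$-good. When the origin is $s$-bad, the rule gives $\beta_x\le\tilde\beta(\tau_x/s)$ for all $x$. In that case $\mu_f^{-k}\le\beta_0^{-k}Y(s)$ on the event $T_f^*\le\rho s$, and we use \eqref{bad} and the Cauchy--Schwarz inequality. Altogether,
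\[
\E\big[\mu_f^{-k};\,s<T_f^*\le\rho s\big]\le\beta_0^{-k}\big(e^{-cs}+e^{-c_1s/4}\big).
\]
These bounds are summable in $j$. The event $T_f^*\le\rho^{j_0}$ contributes a finite amount as in Lemma 1, and $T_f^*<\infty$ a.s. The guarantee follows from \eqref{ageup}. \done

Even this freedom changes only the constant in the $\sigma^{-2}$ law of Corollary 2.

\begin{Corollary}
If $\log S$ is Gaussian with standard deviation $\sigma\to0$, the right side of \eqref{ultimate} is asymptotic to $\big(\delta^2\sigma^2\int\log\varphi\big)^{-1}$.
\end{Corollary}

\emph{Proof:} With $\nu=\delta\sigma$, the estimates in the proof of Corollary 2 give $\int\log v\to\int\log\varphi$ and $\nu^2h\to\frac12(\log\tau)^2\1_{(0,1)}$ almost everywhere. By \eqref{hbound} and the Gaussian tail bound, $\nu^2h\le K(1+(\log\tau)^2)$ on $(0,2]$. For $\tau>2$, we have $\P(Z\ge\tau)\le1/2$, so $\int_2^\infty h\le K\int\P(Z\ge\tau)\dd\tau=K$. Hence $\nu^2\int h\to\frac12\int_0^1(\log\tau)^2\dd\tau=1$. \done

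\section{Numerical Results}
In this section, we evaluate the formulas for the mean PAoI, with $k=1$, $\alpha=4$, $\theta=1$ and $\beta=1/2$. Then $\varphi(t)=1+1/(1+2t^2)$, and
\[
\int(\varphi-1)=\frac\pi{2\sqrt2},\qquad G=\frac{\pi/2-\arctan\sqrt2}{\sqrt2}\approx0.435,\qquad\int\log\varphi=\pi\Big(1-\frac1{\sqrt2}\Big).
\]
By \eqref{qR}, random caching needs $q_f>q_{\rm R}\approx0.663$. It supports only about $1.5C$ files, whatever the shadowing. Since $G<1$, the balanced placement with an exact map gives a finite mean PAoI for every finite library, even when $C=1$.

For a log-normal map error, numerical solution of \eqref{astar} gives $a^*\approx5.75$. As $\sigma\to0$, the largest library is thus asymptotically about $0.7\,C/\sigma^2$, with $\sigma$ measured in natural logarithmic units. The joint design of Theorem 3 raises this to about $4.3\,C/\sigma^2$.

\section{Conclusion}
We determined how many whole files a Poisson cellular network with independent muting can cache while keeping a given moment of the PAoI finite. One balanced placement attains the optimal tail exponent. Its critical caching probability vanishes for an exact radio map and is quadratic in a small log-normal map error, provided that $G<1$. Without a radio map, we also found the exact limit over all stationary designs with a prescribed minimum activity.

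The results concern finiteness of moments and tail exponents. They do not give the smallest value of a finite mean PAoI, and the constructions use coordination of unbounded range. Coded placement, correlated muting and interferers that fall silent when their queues are empty lie outside the model.

\end{document}
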